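\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The measurement complexity of nonsmooth two-network zero-sum games at every accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many cost measurements a network needs in order to play a two-network zero-sum game. The network has $m$ agents, and the two strategies have total dimension $n$. The local costs are Lipschitz and convex-concave, and only their values can be measured. Stochastic subgradient-free methods reach accuracy $\varepsilon$ with $O(n/\varepsilon^2)$ measurements, and cutting-plane methods with $\tilde O(mn^2)$. We give a distributed algorithm whose random output is an $\varepsilon$-Nash equilibrium in mixed strategies and which makes $\tilde O(n^2+n\sqrt m/\varepsilon)$ measurements in expectation. Thus the $\sqrt m/\varepsilon$ rate of variance reduction, known for smooth costs or proximal oracles, survives without either, at an additive price that depends on $m$ and $\varepsilon$ only logarithmically. We also prove a matching lower bound for all randomized algorithms with exact measurements. When the two strategies have equal dimension, the complexity is
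$\tilde\Theta\big(n\min\{\varepsilon^{-2},\,n+\sqrt m/\varepsilon,\,mn\}\big)$.
\end{abstract}

\section{Introduction}

In a two-network zero-sum game, each player is a team of agents, and each agent holds one summand of its team's cost. Gharesifard and Cort\'es \cite{GC} introduced the model, and Lou et al.\ \cite{Lou} treated switching and unbalanced graphs. Both works use subgradients. Yue and Meng \cite{YM} considered agents that can only measure the values of their nonsmooth costs. With two-variable versions of the Gaussian oracles of \cite{NS}, they proved almost sure convergence to a neighborhood of the Nash equilibrium. Their result is asymptotic and leaves open how many measurements the problem requires.

Two upper bounds follow from the literature. Let $m$ be the number of agents in a network, $n$ the total dimension and $\varepsilon$ the accuracy. Sampling one agent per step and using a two-point estimator gives $O(n/\varepsilon^2)$ measurements \cite{Shamir,Dvin}. A cutting-plane method \cite{NOR} with finite-difference subgradients \cite{LSV} gives $\tilde O(mn^2)$. For $m=1$, the smaller of the two is optimal up to logarithms by a theorem of Zhang et al.\ \cite{Zhang}; see also \cite{Kerger}. Dorn et al.\ \cite{Dorn} showed that even one bilinear game needs $\Omega(n\min\{n,\varepsilon^{-1/2}\})$ values. These lower bounds do not grow with the network.

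Variance reduction suggests a third possibility. About $m+\sqrt m/\varepsilon$ local oracle calls suffice for smooth games \cite{CJST,AM}, and for nonsmooth minimization if each call evaluates a proximal mapping \cite{WS}. Neither hypothesis is available here. Smoothing makes the smoothness constant grow like $1/\varepsilon$, and a single proximal step is itself a nonsmooth problem in $n$ variables. To our knowledge, no method improved on both $n/\varepsilon^2$ and $mn^2$ for general Lipschitz games.

This paper makes three contributions. First, we give an algorithm that uses $\tilde O(n^2+n\sqrt m/\varepsilon)$ measurements, with no smoothness, strict convexity or proximal oracle (Theorem \ref{thm1}). Second, we prove that $\tilde\Omega(n\min\{\sqrt m/\varepsilon,mn\})$ measurements are necessary when $\varepsilon\le m^{-1/2}$. The proof shows that solving a linear system held additively by the agents reveals the sign of a determinant, which few measurements cannot do. Third, together with the known bounds, these results determine the complexity jointly in $m$, $n$ and $\varepsilon$, up to logarithms (Theorem \ref{thm2}). Accuracy is understood in mixed strategies, as defined in Section II-C. Only measurements are counted, not arithmetic or communication.

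The algorithm draws on several earlier ideas. It applies exponential weights \cite{HEK} jointly to the strategy and to one multiplier per agent. Its losses are built from the affine forms that underlie the Fitzpatrick function \cite{Fitz} and projective splitting \cite{ES}. The multipliers serve as control variates, as in Point-SAGA \cite{Defazio}, and the proximal step is replaced by an extragradient probe \cite{Korp}. The new observation is that the probe is useful whatever its outcome. If the subgradient changes little, the probe acts as a proximal step. Otherwise it exposes a kink, and recording the kink gains more than the sampling variance costs.

Section II states the problem and Section III describes the algorithm. Section IV proves the upper and lower bounds, and Section V concludes. The lemmas are proved in the appendices.

Notations: $\|\cdot\|$ is the Euclidean or the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\|a\|_\Sigma=(a^T\Sigma a)^{1/2}$, and $t_+=\max\{t,0\}$. A bar over a quantity indexed by agents denotes its average, as in $\bar u=\frac1m\sum_iu_i$. The letters $C$ and $\kappa$ denote large and small positive absolute constants, which may change between occurrences. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(mn/\varepsilon)$.

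\section{Preliminaries and Problem Statement}

\subsection{Graph theory}

The agents of a network are labeled $1,\ldots,m$ and communicate over a strongly connected directed graph, which need not be balanced. If every agent forwards what it receives, a message reaches all agents in at most $m-1$ rounds. We call this flooding.

\subsection{Convex analysis}

Densities on a convex set are taken with respect to Lebesgue measure on its affine hull. We use three standard facts.

(F1) A density proportional to $\exp(-\frac12w^THw-V(w))$ on a convex set, with $H\succ0$ and $V$ convex, has covariance at most $H^{-1}$. Its linear images are log-concave \cite{BL}.

(F2) There is $c_0\in(0,\frac12]$ such that every centered log-concave real variable $U$ with standard deviation $s>0$ satisfies $\E U_+\ge c_0s$ and $\E e^{c_0|U|/s}\le2$ \cite{LV}.

(F3) For probability measures $p$ and $q$, one has $-\log\E_pe^{-V}\le\E_qV+\mathrm{KL}(q\|p)$.

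Suppose that $|V|\le b+\sum_j|U_j|$, where $b\ge0$ is a constant and the $U_j$ are centered and log-concave with standard deviations $s_j$. If $b+\sum_js_j\le\rho$, then (F2) and convexity give $\E e^{c_0|V|/\rho}\le2$. Since $e^{-v}\le1-v+v^2e^{|v|}$, there are absolute constants $c_1,C_1>0$ such that
\begin{equation}
\log\E e^{-V}\le-\E V+C_1\rho^2\qquad\text{whenever }\rho\le c_1. \label{taylor}
\end{equation}

\subsection{Saddle point, zero-sum game, and Nash equilibrium}

Let $\mathcal X\subset\R^{n_1}$ and $\mathcal Y\subset\R^{n_2}$ be nonempty compact convex sets, $\Z=\mathcal X\times\mathcal Y$ and $n=n_1+n_2$. A continuous convex-concave function $F$ has a saddle point $z^*=(x^*,y^*)$ on $\Z$, with value $F^*$. For a random point $\hat z=(\hat x,\hat y)$ of $\Z$, put
\begin{equation}
\Gap(\hat z)=\sup_{(x,y)\in\Z}\E\,[F(\hat x,y)-F(x,\hat y)]. \label{gap}
\end{equation}
This is the duality gap of the mixed strategies given by the laws of $\hat x$ and $\hat y$. If it is at most $\varepsilon$, we call $\hat z$ an \emph{$\varepsilon$-Nash equilibrium in mixed strategies}. In that case
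\begin{equation}
\E F(\hat x,y)\le F^*+\varepsilon,\qquad \E F(x,\hat y)\ge F^*-\varepsilon\qquad\text{for all }(x,y)\in\Z. \label{secure}
\end{equation}
So each player secures the value up to $\varepsilon$ against any opponent who does not see its random choices. The two errors bounded in \cite{YM} are those against the particular strategies $y^*$ and $x^*$. The quantity (\ref{gap}) is also called the weak gap, and it can be smaller than the expected duality gap of the realized point \cite{BGM}.

\subsection{Problem statement}

Network $\iota\in\{1,2\}$ has $m_\iota$ agents with local costs $f_{\iota i}$, and
\[
F=\frac1{m_1}\sum_{i=1}^{m_1}f_{1i}=\frac1{m_2}\sum_{j=1}^{m_2}f_{2j}.
\]
The first network chooses $x$ to minimize $F$, and the second chooses $y$ to maximize it.

\begin{assumption}\label{ass1}
The sets $\mathcal X$ and $\mathcal Y$ are known and lie in the unit balls. Every local cost is convex-concave and $1$-Lipschitz on $\mathcal D=\{(x,y):\|x\|\le2,\ \|y\|\le2\}$.
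\end{assumption}

A \emph{measurement} returns the exact value of one local cost at one point of $\mathcal D$. Suppose that each network computes a point with gap at most $\varepsilon$ from its own measurements and plays its own component. By (\ref{secure}), the pair that is played has gap at most $2\varepsilon$, and neither network has to trust a message from the other. We therefore consider one network, with $m$ agents and costs $f_1,\ldots,f_m$.

Let $N(m,n_1,n_2,\varepsilon)$ be the least worst-case expected number of measurements of a randomized algorithm that achieves $\Gap(\hat z)\le\varepsilon$ on every game satisfying Assumption \ref{ass1}. Our objective is to determine $N$.

\section{Distributed stochastic subgradient-free algorithm}

\subsection{Two-variable oracles}

Write $G_i=(\nabla_xf_i,-\nabla_yf_i)$ wherever $f_i$ is differentiable. An oracle call at a point $z$ draws a small random perturbation of $z$ and takes finite differences there, as in \cite{LSV}. The next lemma is proved in Appendix A.

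\begin{lemma}\label{lem1}
Let $\gamma,\varsigma\in(0,\frac12]$, and let $z=(x,y)$ be within distance $\frac12$ of $\Z$.

(i) With $n+1$ measurements, agent $i$ obtains a vector $g$ with $\|g\|\le2$ such that, with probability at least $1-\varsigma$,
\begin{equation}
\ip g{z'-z}\le f_i(x',y)-f_i(x,y')+\gamma\qquad\text{for all }z'=(x',y')\in\Z. \label{cut}
\end{equation}

(ii) Let $r\in\R^n$ and $0\preceq\Sigma\preceq I$ be given. Using the same perturbation, but only $O(\log(1/\varsigma))$ measurements and without computing $g$, the agent obtains $s>0$ such that $\|g-r\|_\Sigma\le s\le4\|g-r\|_\Sigma+\gamma$ with probability at least $1-\varsigma$.
\end{lemma}

\subsection{The proposed algorithm}

The input is a total weight $\Lambda\ge2$. Put $L=\log(mn\Lambda)$, $\gamma=1/(n\Lambda)$ and $\varsigma=(mn\Lambda)^{-C}$, and let
\[
D=36C_1+6,\qquad D'=D/c_0,\qquad \theta=\min\Big\{\frac1{8D'},\frac{c_1}9\Big\},\qquad \eta_{\max}=\frac{\theta n}{8D\sqrt m}.
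\]
All agents keep the same density $p_k$ of a variable $(z,u)$, where $z\in\Z$ and $u=(u_1,\ldots,u_m)\in(\R^n)^m$. Initially,
\[
p_0(z,u)\propto\exp\Big(-\frac n2\|z\|^2-\frac n{2m}\sum_i\|u_i\|^2\Big).
\]
We describe step $k$ and omit the index $k$ where possible. Let $(c,r_1,\ldots,r_m)$ be the mean of $p_k$, and let $\Sigma$ be the covariance of $z$ under $p_k$.

\emph{1) Scores.} Every agent $i$ draws the perturbation for an oracle call at $c$. Let $g_i$ be the vector that this call would return, and let $a_i=g_i-r_i$. If $m\ge n$, set $s_i=\|r_i\|_\Sigma+2/\sqrt n$. If $m<n$, let $s_i$ be the smaller of this number and the estimate of $\|a_i\|_\Sigma$ from Lemma \ref{lem1}(ii).

\emph{2) Sampling.} With $\Lambda_k$ denoting the sum of the earlier step sizes, set
\[
\eta=\min\Big\{\eta_{\max},\ \frac\theta{\|\bar r\|_\Sigma+\bar s},\ \Lambda-\Lambda_k\Big\},\qquad
\pi_i=\frac{s_i+\bar s}{2m\bar s},\qquad \eta_i=\frac\eta{m\pi_i},\qquad \delta_0=D\eta\Sigma\bar r.
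\]
Draw an agent $i=i_k$ from the distribution $\pi$.

\emph{3) Probe.} Agent $i$ computes $g_i$. If $\|a_i\|_\Sigma>s_i$, an estimate has failed, and the algorithm stops and returns $c$. Otherwise the agent makes a second oracle call at $c-\delta_i$, where $\delta_i=D\eta_i\Sigma a_i$, and obtains $g_i'$. It sets
\[
\sigma_i=\eta_i\|a_i\|_\Sigma,\qquad \beta_i=\eta_i\|g_i'-g_i\|_\Sigma,\qquad
\chi_i(t)=\begin{cases}t,&\beta_i\le\sigma_i/2,\\ \tau_it_+,\quad\tau_i=D'\sigma_i^2/\beta_i,&\beta_i>\sigma_i/2,\end{cases}
\]
and forms the convex function
\begin{equation}
\psi_i(z,v)=\ip{g_i}{z-c}+\chi_i\big(\ip{g_i'-g_i}{z-c}+\ip{g_i'-v}{\delta_i}\big). \label{model}
\end{equation}

\emph{4) Update.} Set $p_{k+1}\propto p_ke^{-\ell_k}$, where
\begin{equation}
\ell_k(z,u)=\eta\big[\ip{\bar r}{z-c}+\ip{\bar u}{\delta_0}\big]+\eta_i\big[\psi_i(z,u_i)-\ip{r_i}{z-c}\big]. \label{loss}
\end{equation}

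When the step sizes sum to $\Lambda$, the algorithm returns $\hat z=\Lambda^{-1}\sum_k\eta^k(c^k-\delta_0^k)$. Here and below, a superscript $k$ is a step index.

The scores, the index $i_k$ drawn by agent $1$, and the pair $(g_i,g_i')$ are flooded. They determine $\ell_k$, so the agents' copies of $p_k$ agree. The moments of $p_k$ require no measurements. Hence a step makes $O(nL)$ measurements.

The losses are convex. By (F1), $\Sigma\preceq I/n$, and the covariance of $u$ is at most $(m/n)I$. In particular $\|g_i\|_\Sigma\le2/\sqrt n$. So, unless an estimate fails, both kinds of score satisfy
\begin{equation}
\|a_i\|_\Sigma\le s_i\le4\|a_i\|_\Sigma+4\sqrt m/n. \label{score}
\end{equation}

For the analysis, we define the quantities in item 3) for \emph{every} agent, by drawing all perturbations before $i_k$. Let $\mathcal F_k$ be the $\sigma$-field of everything that precedes the draw of $i_k$. In the \emph{ideal run}, an oracle vector that violates (\ref{cut}) is replaced by an exact subgradient pair, and a score that violates (\ref{score}) is replaced by $\min\{\|a_i\|_\Sigma+\gamma,\|r_i\|_\Sigma+2/\sqrt n\}$. Put $\eta_0=\eta$ and $\sigma_0=\eta\|\bar r\|_\Sigma$. The following bounds are also proved in Appendix A.

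\begin{lemma}\label{lem2}
In the ideal run, for $0\le i\le m$,
\begin{equation}
\eta_i\le2\eta,\qquad\sigma_0\le\theta,\qquad \sigma_i\le2\theta,\qquad\|\delta_i\|\le\tfrac18,\qquad \eta_i\|\delta_i\|\le\theta\sigma_i\sqrt{n/m}. \label{small}
\end{equation}
Whenever $\tau_i$ is defined, $\tau_i\le2D'\sigma_i\le\frac12$. In both the actual and the ideal run, the output lies in $\Z$, $\|r_i\|\le m\Lambda$, and there are at most $K=O(m\Lambda^2)$ steps.
\end{lemma}

\section{Main results}

We first bound the gap and the number of steps of the algorithm. We then prove the matching lower bound.

\subsection{Convergence to the Nash equilibrium}

The first lemma says that every step reduces the normalizing constant, whichever way the probe turns out. It is proved in Appendix B.

\begin{lemma}\label{lem3}
In the ideal run, $\log\E_{p_k}e^{-\ell_k}\le-3(\sigma_0^2+\sigma_{i_k}^2)$.
\end{lemma}

We will evaluate the losses at multipliers that depend on the output, so we need a uniform martingale bound. The next lemma is a variance-sensitive form of sequential contraction \cite{RST}. It is proved in Appendix C.

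\begin{lemma}\label{lem4}
Let $\xi_1,\ldots,\xi_K$ be bounded martingale differences. Let the vectors $\delta_k\in\R^n$ be predictable and bounded, and let the functions $h_k:\R\to\R$ be predictable and $1$-Lipschitz with $h_k(0)=0$. Then
\[
\E\sup_{\|v\|\le2}\sum_k\xi_kh_k(\ip v{\delta_k})\le C\log(2K)\Big(\E\sum_k\xi_k^2\|\delta_k\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{theorem}\label{thm1}
Under Assumption \ref{ass1}, the output satisfies $\Gap(\hat z)\le CnL^2/\Lambda$, and the expected number of steps is $O(nL^2+\Lambda\sqrt m/n)$. Consequently, for $0<\varepsilon\le\frac12$, the algorithm finds an $\varepsilon$-Nash equilibrium in mixed strategies with
\[
\tilde O\big(n^2+n\sqrt m/\varepsilon\big)
\]
measurements in expectation.
\end{theorem}

\noindent\textbf{Proof:} The actual and ideal runs differ with probability $O(mK\varsigma)$. By the choice of $\varsigma$, this changes the gap by $O(1/\Lambda)$ and the expected number of steps by $O(1)$. We may therefore consider the ideal run. Let $S$ be the sum of $\sigma_0^2+\sigma_{i_k}^2$ over all steps.

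Fix a nonrandom $z'=(x',y')\in\Z$, and define
\[
\varphi_i(x,y)=f_i(x,y')-f_i(x',y).
\]
These functions are convex and $\sqrt2$-Lipschitz on $\mathcal D$, and we must bound $\E\bar\varphi(\hat z)$. Choose $u_i^\circ\in\partial\varphi_i(\hat z)$, so that $\|u_i^\circ\|\le\sqrt2$.

\emph{Step 1: the total loss at $(z',u^\circ)$ is bounded below.} Let $q$ be the product of the uniform law on $z'+\nu(\Z-z')$ and the Gaussian law $N(u^\circ,(m/n)I)$, where $\nu=1/(m\Lambda^2)$. Since $\|z\|^2\le2$ on $\Z$,
\[
\mathrm{KL}(q\|p_0)\le n\log(1/\nu)+n+\frac n{2m}\sum_i\|u_i^\circ\|^2\le CnL.
\]
By Lemma \ref{lem2}, $\sum_k\ell_k$ is $O(m\Lambda^2)$-Lipschitz in $z$. So replacing $z$ by $z'$ under $q$ changes it by $O(1)$. If $\chi_i$ is linear, then $\ell_k$ is affine in $u$, and averaging over $u$ has no effect. Otherwise, averaging increases $\ell_k$ by at most
\[
\tau_i\eta_i\|\delta_i\|\sqrt{m/n}\le2D'\theta\sigma_i^2\le\sigma_i^2.
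\]
We have $\E_{p_0}e^{-\sum_k\ell_k}=\prod_k\E_{p_k}e^{-\ell_k}\le e^{-3S}$ by Lemma \ref{lem3}. Hence (F3) gives, on every sample path,
\begin{equation}
2S\le\sum_k\ell_k(z',u^\circ)+CnL. \label{potential}
\end{equation}

\emph{Step 2: the averaged losses bound the gap.} When (\ref{loss}) is averaged over the draw of $i_k$, the terms in $r$ cancel. The result is the function
\[
\tilde\ell_k(z,u)=\eta\Big[\frac1m\sum_i\psi_i(z,u_i)+\ip{\bar u}{\delta_0}\Big].
\]
Since $0\le\tau_i\le1$, the number $\psi_i(z',v)$ is a convex combination of the two numbers
\[
\ip g{z'-w}+\ip v{w-c},\qquad (w,g)\in\{(c,g_i),\ (c-\delta_i,g_i')\}.
\]
Take $v=u_i^\circ$. By (\ref{cut}) and the subgradient inequality, each of them is at most
\[
\gamma-\varphi_i(w)+\ip{u_i^\circ}{w-c}\le\gamma-\varphi_i(\hat z)-\ip{u_i^\circ}{c-\hat z}.
\]
Thus $\tilde\ell_k(z',u^\circ)\le\eta^k[\gamma-\bar\varphi(\hat z)-\ip{\bar u^\circ}{c^k-\delta_0^k-\hat z}]$. The inner products sum to zero by the definition of $\hat z$. Therefore
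\begin{equation}
\sum_k\tilde\ell_k(z',u^\circ)\le1-\Lambda\bar\varphi(\hat z). \label{mean}
\end{equation}

\emph{Step 3: the sampling error is small.} Let $\xi_{ik}=\eta_i\mathbf 1\{i_k=i\}-\eta/m$, extended by zero after termination. Then $\E[\xi_{ik}|\mathcal F_k]=0$, and
\[
(\ell_k-\tilde\ell_k)(z',u^\circ)=(\ell_k-\tilde\ell_k)(z',0)+\sum_i\xi_{ik}\big[\psi_i(z',u_i^\circ)-\psi_i(z',0)\big].
\]
The first term is a bounded martingale difference, because $z'$ is fixed. By (\ref{model}), the bracket is an $\mathcal F_k$-measurable $1$-Lipschitz function of $\ip{u_i^\circ}{\delta_i}$ that vanishes at $0$. So Lemma \ref{lem4} applies to each agent. Put $V_i=\E\sum_k\xi_{ik}^2\|\delta_i^k\|^2$. Since $\E[\xi_{ik}^2|\mathcal F_k]\le\pi_i\eta_i^2$, (\ref{small}) gives
\[
\sum_iV_i\le\E\sum_k\eta_{i_k}^2\|\delta_{i_k}\|^2\le\frac nm\E S.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
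\E\sum_k(\ell_k-\tilde\ell_k)(z',u^\circ)\le CL\sum_i\sqrt{V_i}\le CL\sqrt{n\E S}\le\E S+CnL^2. \label{noise}
\end{equation}
Combining (\ref{potential})--(\ref{noise}), we obtain
\begin{equation}
\Lambda\,\E\bar\varphi(\hat z)+\E S\le CnL^2. \label{key}
\end{equation}
As $z'$ was arbitrary, this proves the bound on the gap.

\emph{Step 4: the number of steps.} For $z'=z^*$ we have $\bar\varphi\ge0$ on $\Z$, so (\ref{key}) gives $\E S\le CnL^2$. At most $\Lambda/\eta_{\max}$ steps have $\eta=\eta_{\max}$, and at most one has $\eta=\Lambda-\Lambda_k$. In every other step, (\ref{score}) gives
\[
\theta=\eta(\|\bar r\|_\Sigma+\bar s)\le\sigma_0+\frac{4\eta}m\sum_i\|a_i\|_\Sigma+\frac\theta2\le4\E[\sigma_0+\sigma_{i_k}|\mathcal F_k]+\frac\theta2.
\]
Hence $\E[\sigma_0^2+\sigma_{i_k}^2|\mathcal F_k]\ge\theta^2/128$ in these steps, and their expected number is at most $128\E S/\theta^2=O(nL^2)$. Finally, choose $\Lambda=\tilde O(n/\varepsilon)$ with $CnL^2/\Lambda\le\varepsilon$, and recall that a step makes $O(nL)$ measurements. \hfill$\blacksquare$

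\begin{remark}
If $F$ is $\lambda$-strongly convex-concave, then $\E\|\hat z-z^*\|^2\le2\varepsilon/\lambda$. If the costs do not depend on $y$, then $\varepsilon$ bounds the expected suboptimality of $\hat x$. If $m\ge n$, the scores need no measurements. With a subgradient oracle, the same algorithm then needs only $\tilde O(n+\sqrt m/\varepsilon)$ local subgradients.
\end{remark}

\subsection{Optimality}

Let $A_1,\ldots,A_m$ be independent standard Gaussian matrices of the same size, and let $A=m^{-1/2}\sum_iA_i$. A \emph{linear measurement} returns $\tr(U^TA_i)$ for a chosen $i$ and $U$. Suppose that a deterministic procedure makes at most $T$ adaptive linear measurements. By induction on the measurements, the $A_i$ are conditionally independent given the answers, with laws $N(P_iA_i,I-P_i)$. Here $P_i$ projects onto the span of the matrices $U$ used for agent $i$. Thus the conditional law of $A$ is
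\begin{equation}
N(M,I-Q),\qquad 0\preceq Q=\bar P\preceq I,\qquad\tr Q\le T/m, \label{posterior}
\end{equation}
and $\E\|M\|_F^2=\E\tr Q$ by the law of total variance. The following lemma is proved in Appendix D.

\begin{lemma}\label{lem5}
There are absolute constants $c_2>0$ and $d_0$ with the following property. Let the $A_i$ have size $d\times(d+1)$, with $d\ge d_0$. Suppose that a randomized procedure makes at most $T$ linear measurements and, with probability at least $\frac12$, returns a unit vector $w$ with $\|Aw\|\le c_2d^{-7}$. Then $T\ge\kappa md^2$.
\end{lemma}

\begin{theorem}\label{thm2}
There are absolute constants $d_0$ and $\varepsilon_0>0$ such that, for all $m\ge1$, $n_1=n_2=d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$,
\[
N(m,d,d,\varepsilon)=\tilde\Theta\Big(n\min\Big\{\frac1{\varepsilon^2},\ n+\frac{\sqrt m}\varepsilon,\ mn\Big\}\Big),\qquad n=2d.
\]
The upper bound holds for all $n_1$ and $n_2$. If the two networks pool their measurements, the same formula holds with $m=\min\{m_1,m_2\}$.
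\end{theorem}

\noindent\textbf{Proof:} \emph{Upper bounds.} The bound $O(n/\varepsilon^2)$ is attained by two-point stochastic mirror descent \cite{Shamir,Dvin} with a uniformly sampled agent. The second bound is Theorem \ref{thm1}.

For the third, we recall the argument of \cite{NOR}. Start with the set $\Z$. At the centroid $z_j$ of the current set, average the $m$ vectors from Lemma \ref{lem1}(i) into $g_j$, and keep the part where $\ip{g_j}{z-z_j}\le0$. If $g_j$ is orthogonal to the affine hull of $\Z$, return $z_j$. Otherwise the volume decreases by a constant factor \cite{Grun}. After $O(n\log(1/\varepsilon))$ cuts, every set $z+\frac\varepsilon{24}(\Z-z)$ with $z\in\Z$ has lost a point. Hence $\min_j\ip{g_j}{z_j-z}\le\varepsilon/4$ on $\Z$. By the minimax theorem, one convex combination of these affine functions is at most $\varepsilon/4$ on $\Z$. By (\ref{cut}), the same combination of the $z_j$ has duality gap at most $\varepsilon/4+\gamma$, unless an oracle call fails. Taking $\gamma$ and $\varsigma$ small gives $\tilde O(mn^2)$ measurements in total.

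\emph{Lower bounds.} Let $\mathcal X$ and $\mathcal Y$ be the unit balls, and stop an optimal algorithm after $T=8N$ measurements. By Markov's inequality, applied twice, we obtain a \emph{solver} that with probability at least $\frac34$ returns $\hat z$ with
\begin{equation}
F(\hat x,y^*)-F(x^*,\hat y)\le8\varepsilon. \label{solver}
\end{equation}

A game with $k\le m$ agents can be simulated by $m$ agents. Distribute copies of the $k$ costs as evenly as possible, and weight them so that their average is $F/2$; the weights are at most $1$. Hence lower bounds for $k$ agents carry over to $m$ agents, with $\varepsilon$ changed by a factor of $2$. If we let the larger network hold such copies of the smaller network's costs, the claim about pooling reduces to the claim about one network.

(a) Zhang et al.\ \cite{Zhang} prove the following for large $d$ and small $\varepsilon$. Minimizing every $2$-Lipschitz convex function on the unit ball of $\R^d$ to accuracy $\varepsilon$, with probability $\frac12$, requires $\kappa dt/\log t$ exact values, where $t=\min\{d,\varepsilon^{-2}\}$. Their hard functions are maxima of linear forms, so measuring in a larger ball does not help. Thus $T=\tilde\Omega(d\min\{d,\varepsilon^{-2}\})$.

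(b) Let $k\le m$ be maximal with $k\log(2k)\le\kappa/\varepsilon^2$. Use $k$ agents with $f_i=\ip{A_i}x/R$, where the $A_i\in\R^d$ are standard Gaussian and $R=C\sqrt{d\log(2k)}$. Then $F=\ip Ax/(R\sqrt k)$, with $A=k^{-1/2}\sum_iA_i$. With probability at least $0.9$, Assumption \ref{ass1} holds and $\|A\|\ge\sqrt d/2$. So (\ref{solver}) gives $\ip A{\hat x}\le-\sqrt d/4$ with probability at least $\frac12$. Conditioning on the solver's random seed and using (\ref{posterior}), we get
\[
d/32\le\E\ip A{\hat x}^2\le\E\|M\|^2+1\le T/k+1.
\]
Thus $T=\tilde\Omega(d\min\{m,\varepsilon^{-2}\})$.

(c) Let $m\le\varepsilon^{-2}$. We use the solver as a preconditioner for the problem of Lemma \ref{lem5}, in the spirit of \cite{Catalyst}. Write $A_i=[B_i\ b_i]$ and $A=[B\ b]$, where $b_i$ and $b$ are the last columns. Put $s=\kappa/\sqrt{d\log(2m)}$ and $H=s\bar B=sB/\sqrt m$. Standard Gaussian estimates, with \cite{Edelman} for the least singular value, show that with probability at least $0.9$,
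\[
\max_i\|sB_i\|\le\frac1{10},\qquad\|b\|\le d,\qquad\sigma_{\min}(H)\ge\mu:=\frac\kappa{d\sqrt{m\log(2m)}}.
\]
We work on this event. Let $\lambda=576\varepsilon\le\frac1{10}$, and let $J(x,y)=(\lambda x+H^Ty,\ \lambda y-Hx)$. A product with $J$, $H$ or $H^T$ costs at most $2md$ linear measurements.

Given a known vector $t=(t_x,t_y)$ with $\|J^{-1}t\|\le1$, consider the costs
\[
f_i(x,y)=s\,y^TB_ix+\frac\lambda2(\|x\|^2-\|y\|^2)-\ip{t_x}x+\ip{t_y}y.
\]
Since $\|t\|\le\frac15$, they satisfy Assumption \ref{ass1}. Measuring one of them takes one linear measurement. The saddle point is $z^*=J^{-1}t$, and the left side of (\ref{solver}) equals $\frac\lambda2\|\hat z-z^*\|^2$. So the solver returns a point within $\frac16$ of $z^*$ with probability at least $\frac34$.

Run the solver $O(\log(md/\varepsilon))$ times, and select an output $z$ within $\frac13$ of more than half of the outputs. Then $\|z-z^*\|\le\frac12$, except with a probability that is any prescribed inverse polynomial in $md/\varepsilon$. We can now repeat the procedure with $2(t-Jz)$ in place of $t$, halving the error each time. In general $\|J^{-1}t\|\le\|t\|/\lambda$, so after rescaling we can apply $J^{-1}$ to any known vector. Any inverse-polynomial relative error is reached with $\tilde O(T+md)$ linear measurements.

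The $x$-component of $J^{-1}(t_x,0)$ is $\lambda Pt_x$, where $P=(\lambda^2I+H^TH)^{-1}$. Hence we can apply $P$ at the same cost. The equation $Bx=-b$ is equivalent to
\[
(I-\lambda^2P)x=-PH^T(sb/\sqrt m).
\]
The matrix on the left is symmetric, with spectrum in $[\mu^2/(\lambda^2+\mu^2),1]$. Accelerated gradient descent solves this system to inverse-polynomial accuracy in $\tilde O(1+\lambda/\mu)=\tilde O(1+\varepsilon d\sqrt m)$ iterations. It does so even if each product has a sufficiently small inverse-polynomial error \cite[Prop.~4]{SLB}. We thus obtain $x$ with $\|Bx+b\|\le c_2d^{-7}$, and the normalization of $(x,1)$ is a vector $w$ as in Lemma \ref{lem5}. Therefore
\[
\kappa md^2\le\tilde O\big((1+\varepsilon d\sqrt m)(T+md)\big).
\]
By (b), $md=\tilde O(T)$. Hence $T=\tilde\Omega(d\min\{\sqrt m/\varepsilon,md\})$.

If $m>\varepsilon^{-2}$, the minimum in the theorem is $\varepsilon^{-2}$, and (b) suffices. Otherwise that minimum is at most $\min\{\varepsilon^{-2},n\}+\min\{\sqrt m/\varepsilon,mn\}$, and (a) and (c) suffice. \hfill$\blacksquare$

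\begin{remark}
Let $m=n$. Up to logarithms, the complexity is $n/\varepsilon^2$ for $\varepsilon\ge n^{-1/2}$, it is $n^{3/2}/\varepsilon$ for $n^{-3/2}\le\varepsilon\le n^{-1/2}$, and it is $n^3$ for smaller $\varepsilon$. At $\varepsilon=1/n$, both earlier methods use about $n^3$ measurements, whereas the optimal number is $n^{5/2}$.
\end{remark}

\section{Conclusion}

For players of equal dimension, we have determined up to logarithms how many measurements a nonsmooth two-network zero-sum game requires, for every network size and accuracy. The hard games in part (c) of the lower bound are quadratic. So nonsmoothness adds at most $\tilde O(n^2)$ measurements in total, however many agents there are. The lower bounds also apply to algorithms that must return a point with small realized duality gap. Whether the bound of Theorem \ref{thm1} can be attained under that stronger requirement is left open, as is the exact complexity when $n_1$ and $n_2$ are very different.

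\section*{Appendix A}

\emph{Proof of Lemma \ref{lem1}.} Draw $\tilde z$ uniformly from the cube with center $z$ and half-width $\omega=\gamma/(20\sqrt n)$. Almost surely, $f_i$ is differentiable at $\tilde z$. Let $e$ be a unit vector in one of the two blocks, independent of $\tilde z$, and let $W(\tilde z)=(f_i(\tilde z+he)-f_i(\tilde z))/h$ with $0<h\le\omega$.

By convexity or concavity along $e$, the derivative $\partial_ef_i(\tilde z)$ lies between $W(\tilde z-he)$ and $W(\tilde z)$, and the order of these two numbers does not depend on $\tilde z$. Moreover $|W|\le1$, and the laws of $\tilde z$ and $\tilde z-he$ are within total variation distance $\sqrt nh/(2\omega)$. Hence
\[
\E|W(\tilde z)-\partial_ef_i(\tilde z)|\le|\E W(\tilde z)-\E W(\tilde z-he)|\le\sqrt nh/\omega.
\]
By Markov's inequality, a sufficiently small $h$, depending only on $n$, $\gamma$ and $\varsigma$, achieves all the accuracies required below.

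(i) Let $g$ consist of the $n$ coordinate differences, with the sign reversed in the $y$-block. Truncate it to norm $2$ if necessary. With probability at least $1-\varsigma/2$, $\|g-G_i(\tilde z)\|\le\gamma/20$. Convexity and concavity give (\ref{cut}) with $(G_i(\tilde z),\tilde z,0)$ in place of $(g,z,\gamma)$. The claim follows because $\|\tilde z-z\|\le\gamma/20$ and $\|z'-z\|\le4$.

(ii) Draw $O(\log(1/\varsigma))$ independent vectors $\zeta\sim N(0,\Sigma)$. With probability at least $1-\varsigma/4$, the root mean square of the numbers $\ip{G_i(\tilde z)-r}\zeta$ is within a factor of $2$ of $\|G_i(\tilde z)-r\|_\Sigma$. Estimate each of them by one difference in each block. With probability at least $1-\varsigma/4$, all errors are at most $\gamma/20$. Let $s$ be twice the estimated root mean square, plus $\gamma/5$. \hfill$\blacksquare$

\emph{Proof of Lemma \ref{lem2}.} For $i\ge1$, we have $\eta_i=2\eta\bar s/(s_i+\bar s)\le2\eta$. If $\|a_i\|_\Sigma\le s_i$, then $\sigma_i\le2\eta\bar s\le2\theta$. Clearly $\sigma_0\le\theta$. Since $\Sigma\preceq I/n$, we have $\|\delta_i\|\le D\sigma_i/\sqrt n$ for all $i\ge0$. The choices of $\theta$ and $\eta_{\max}$ now give (\ref{small}) and the bound on $\tau_i$. In the actual run, the same bounds hold for $i=0$ and for the sampled agent in every completed step.

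For any vector $e$, (F2) gives
\[
\ip e{-\delta_0}\le D\sigma_0\|e\|_\Sigma\le c_0\|e\|_\Sigma\le\E_{p_k}\ip e{z-c}_+\le\max_{z\in\Z}\ip e{z-c}.
\]
Hence $c-\delta_0\in\Z$, and so $\hat z\in\Z$.

Each $\ell_k$ is $\eta^k$-Lipschitz in $u_i$. Integration by parts gives $\E_{p_k}\nabla_{u_i}\log p_k=0$, and hence $(n/m)\|r_i\|\le\Lambda$. Therefore $\|\bar r\|_\Sigma+\bar s=O(m\Lambda)$. Every step but the last then has $\eta\ge\kappa/(m\Lambda)$. \hfill$\blacksquare$

\section*{Appendix B}

\emph{Proof of Lemma \ref{lem3}.} Let $i=i_k$, and write $\sigma$, $\beta$, $\tau$ and $\chi$ without the index $i$. All moments are taken under $p_k$. Since $\chi$ is positively homogeneous,
\[
\ell_k=X_0+U_0+D\sigma_0^2+X+\chi(Y+U+b),
\]
where
\begin{gather*}
X_0=\eta\ip{\bar r}{z-c},\qquad U_0=\eta\ip{\bar u-\bar r}{\delta_0},\qquad X=\eta_i\ip{a_i}{z-c},\\
Y=\eta_i\ip{g_i'-g_i}{z-c},\qquad U=\eta_i\ip{r_i-u_i}{\delta_i},\qquad b=\eta_i\ip{g_i'-r_i}{\delta_i}.
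\end{gather*}
The five random variables are centered and log-concave. The standard deviations of $X_0$, $X$ and $Y$ are $\sigma_0$, $\sigma$ and $\beta$. By (F1) and (\ref{small}), those of $U_0$ and $U$ are at most $\theta\sigma_0$ and $\theta\sigma$. Since $g_i'-r_i=a_i+(g_i'-g_i)$, the constant $b$ satisfies
\[
|b-D\sigma^2|\le D\sigma\beta.
\]
Note also that $D\sigma\le c_0/4$ and $\theta\le c_0/8$.

Suppose that $\beta\le\sigma/2$. Then $\chi$ is the identity, and $\E\chi(Y+U+b)=b\in[D\sigma^2/2,\sigma]$.

Suppose that $\beta>\sigma/2$. By (F2),
\[
\E(Y+U+b)_+\ge c_0\beta-\theta\sigma-D\sigma\beta\ge c_0\beta/2.
\]
So again $\E\chi(Y+U+b)\ge\tau c_0\beta/2=D\sigma^2/2$. Moreover, $|\chi(Y+U+b)|\le\tau|Y|+|U|+\tau|b|$, where $\tau\beta=D'\sigma^2\le\sigma/4$ and $\tau|b|\le D\sigma^2\le\sigma$.

In both cases $\E\ell_k\ge\frac D2(\sigma_0^2+\sigma^2)$, and (\ref{taylor}) applies with $\rho=3(\sigma_0+\sigma)\le9\theta\le c_1$. Therefore
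\[
\log\E e^{-\ell_k}\le(18C_1-D/2)(\sigma_0^2+\sigma^2)=-3(\sigma_0^2+\sigma^2).
\]
This proves the lemma. \hfill$\blacksquare$

\section*{Appendix C}

\emph{Proof of Lemma \ref{lem4}.} We use PAC-Bayesian chaining; compare \cite{AB}. Put $\phi_k(v)=h_k(\ip v{\delta_k})$ and $V=\E\sum_k\xi_k^2\|\delta_k\|^2$. Let $\mathcal S_t$ denote convolution with $N(0,t^2I)$. Put $t_j=2^{-j}$, and let $j_*$ be the least integer with $4^{j_*}\ge K$. Define $e_{k0}=\phi_k$, and $e_{kj}=\phi_k-\mathcal S_{\sqrt3t_j}\phi_k$ for $j\ge1$. Then
\[
\phi_k=\sum_{j=0}^{j_*}\mathcal S_{t_j}e_{kj}+(\phi_k-\mathcal S_{t_{j_*}}\phi_k).
\]
The last term is bounded by $\|\delta_k\|/\sqrt K$, so it contributes at most $\sqrt V$. For $\|v\|\le2$, the Lipschitz property gives $\mathcal S_{t_j}(e_{kj}^2)(v)\le5t_j^2\|\delta_k\|^2$.

Fix $j$ and $\lambda>0$, and write $\E_k$ for the conditional expectation given the past. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ implies, as in \cite{BT}, that for every $w$,
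\[
\E\exp\Big(\lambda\sum_k\xi_ke_{kj}(w)-\frac{\lambda^2}2\sum_k(\xi_k^2+\E_k\xi_k^2)e_{kj}(w)^2\Big)\le1.
\]
Average over $w\sim N(0,t_j^2I)$, and apply (F3) on each sample path with $q=N(v,t_j^2I)$. The divergence is at most $2/t_j^2$. Jensen's inequality then gives
\[
\E\sup_{\|v\|\le2}\sum_k\xi_k\mathcal S_{t_j}e_{kj}(v)\le\frac2{\lambda t_j^2}+5\lambda t_j^2V.
\]
The infimum of the right side over $\lambda$ is $2\sqrt{10V}$. Summing over $j$ completes the proof. \hfill$\blacksquare$

\section*{Appendix D}

\emph{Proof of Lemma \ref{lem5}.} Fix the random seed so that the success probability is still at least $\frac12$. Append $md$ measurements that reveal every $A_iw$, and let $\mathcal T$ be the transcript. Then (\ref{posterior}) holds with $\tr Q\le k:=T/m+d$. Put $\epsilon=c_2d^{-7}$. The event $E=\{\|Aw\|\le\epsilon\}$ is $\mathcal T$-measurable. For a $d\times(d+1)$ matrix $W$, let $\Delta(W)$ be the determinant of $W$ with the row $w^T$ appended. We estimate $\E|\E[\Delta(A)|\mathcal T]|$ from both sides.

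\emph{Step 1: few measurements do not predict the determinant.} The polynomial $\Delta$ is affine in each entry, and hence harmonic. Gaussian averaging with covariance $I-Q$ acts on polynomials as $\exp(\frac12\nabla^T(I-Q)\nabla)$. On $\Delta$, this operator agrees with $\exp(-\frac12\nabla^TQ\nabla)$. So if $\Gamma\sim N(0,Q)$ given $\mathcal T$, then
\[
\E[\Delta(A)|\mathcal T]=\E[\Delta(M+\sqrt{-1}\,\Gamma)|\mathcal T].
\]
By Hadamard's inequality and the AM--GM inequality, $|\Delta(M+\sqrt{-1}\,\Gamma)|\le(R/d)^{d/2}$, where $R=\|M\|_F^2+\|\Gamma\|_F^2$.

View the matrices as vectors. For every fixed $v$, the tower property applied to $\E e^{\ip vA}=e^{\|v\|^2/2}$ gives $\E\exp(\ip vM-\frac12v^TQv)=1$. Averaging over $v\sim N(0,I)$ yields
\[
\E\big[\det(I+Q)^{-1/2}\exp\big(\tfrac12M^T(I+Q)^{-1}M\big)\big]=1.
\]
Hence $\E e^{\|M\|_F^2/4}\le e^{k/2}$. Also $\E[e^{\|\Gamma\|_F^2/4}|\mathcal T]=\det(I-Q/2)^{-1/2}\le e^{k/2}$, and so $\E e^{R/4}\le e^k$. Take $p=d/2$ and $a=4(k+p)$. The inequality $R^p\le a^pe^{p(R/a-1)}$ and Jensen's inequality give $\E R^p\le a^p$. Therefore
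\begin{equation}
\E\big|\E[\Delta(A)|\mathcal T]\big|\le(4k/d+2)^{d/2}. \label{detup}
\end{equation}

\emph{Step 2: success determines the sign.} Let $\sigma(W)$ be the least of the $d$ singular values of $W$. Each row of $A$ has a $\chi_2$-distributed distance from the span of the other rows. If $\sigma(A)\le t$, one of these distances is at most $\sqrt dt$. Hence
\begin{equation}
\Pr\{\sigma(A)\le t\}\le d^2t^2/2. \label{sv}
\end{equation}

Let $A'$ be a conditionally independent copy of $A$ given $\mathcal T$, and put
\[
A(\alpha)=M+(A-M)\cos\alpha+(A'-M)\sin\alpha,\qquad0\le\alpha\le\pi/2.
\]
Each $A(\alpha)$ has the same conditional law as $A$. So it is standard Gaussian unconditionally, and $A(\alpha)w=Aw$.

Let $E'$ be the part of $E$ on which $\sigma(A)<2\epsilon$ or $\Delta(A)\Delta(A')\le0$. In the latter case $\Delta(A(\alpha))=0$ for some $\alpha$. Then $A(\alpha)$ has a null vector orthogonal to $w$, and therefore $\sigma(A(\alpha))\le\epsilon$. Thus $\min_\alpha\sigma(A(\alpha))\le2\epsilon$ on $E'$.

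The speed of the path is at most $\|A-M\|_F+\|A'-M\|_F$, which has mean at most $3d$. If this quantity is at most $h=(d\epsilon)^{-1/2}$, then on $E'$ we have $\sigma(A(\alpha))\le3\epsilon$ at one of $2h/\epsilon$ fixed grid points. By Markov's inequality and (\ref{sv}),
\begin{equation}
\Pr(E')\le3d/h+9hd^2\epsilon=12\sqrt{c_2}/d^2. \label{flip}
\end{equation}

\emph{Step 3: comparison.} Let $V=\det(AA^T)^{1/2}$ and $V_0=\sqrt{(d+1)!}$. By Gram--Schmidt, $V$ is a product of independent $\chi_j$ variables, $2\le j\le d+1$. Hence $\E V^2=V_0^2$. Since $\E\chi_2^{-1}=\sqrt{\pi/2}$ and $\E\chi_j^{-2}=1/(j-2)$ for $j\ge3$, we also have $\E V^{-1}\le2d/V_0$. The Cauchy--Schwarz inequality gives
\[
\E[V\mathbf 1_E]\ge\frac{\Pr(E)^2}{\E V^{-1}}\ge\frac{V_0}{8d},\qquad \E[V\mathbf 1_{E'}]\le V_0\sqrt{\Pr(E')}.
\]
If $e$ is a unit null vector of $A$, then $|\Delta(A)|=V|\ip we|$. On $E\setminus E'$ we have $\sigma(A)\ge2\epsilon\ge2\|Aw\|$, so $|\ip we|\ge\frac12$. By conditional independence and (\ref{flip}), for small $c_2$,
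\[
\E\big|\E[\Delta(A)|\mathcal T]\big|\ge\E\big[\mathbf 1_E\operatorname{sgn}\Delta(A')\,\Delta(A)\big]\ge\tfrac12\E[V\mathbf 1_E]-\tfrac32\E[V\mathbf 1_{E'}]\ge\frac{V_0}{32d}.
\]
Since $V_0\ge(d/\mathrm e)^{d/2}$, comparison with (\ref{detup}) gives $4k/d+2\ge d/3$ for large $d$. Thus $T\ge m(d^2/12-3d/2)\ge\kappa md^2$. \hfill$\blacksquare$

\end{document}
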